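# Exact Symbolic Models for Contracting Impulsive Systems with $C^1$-Generic State Triggers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models of incrementally stable impulsive systems are available when the impulse times do not depend on the state, and they solve control problems up to a nonzero precision. In this paper, we allow impulses to be triggered by the state and ask for the exact solution. We consider sampled-data systems of any dimension with finitely many inputs, whose trajectories contract exponentially under a common sequence of inputs and impulses. The objective is a parity condition on regions of the state space, played against an adversary on a compact invariant domain. Triggers and region boundaries may be perturbed separately in each discrete location. We prove that, for a $C^1$-open and dense set of these surfaces, a finite symbolic model has exactly the winning set of the concrete system.

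The theorem holds for a general class of contracting transition systems. In this class, moving thresholds suffices in dimension one. In the plane, synthesis can be undecidable for an open set of thresholds, and also for an open set of surfaces if two locations must share one. Finally, we illustrate the results on a storage-delivery process.

## 1. Introduction

A symbolic model replaces a control system by a finite game, so that controllers for logical specifications can be obtained by refining winning strategies [1]. Such models have been constructed for incrementally stable nonlinear systems [2] and switched systems [3]. Swikir, Girard and Zamani [4] constructed them for impulsive systems whose inter-impulse times range over a finite set, and [5] treats interconnections of these systems.

Two questions remain after [4]. The first concerns completeness. One would like a controller to exist for the model if and only if one exists for the system, but approximate bisimulation gives this only after the specification is relaxed. The second concerns impulses caused by the state, such as a delivery made when a stock falls below some level. Arbitrarily close states on opposite sides of a trigger take different transitions, so incremental stability no longer keeps a trajectory near its symbolic counterpart.

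Exact synthesis is possible for special classes, e.g. [6, 7], but even reachability is undecidable for planar piecewise affine maps [8]. General methods are complete up to a perturbation [9, 10, 11], and leave undecided the states from which small errors can change the outcome. A constraint can be tightened, and the winning set then changes monotonically. A trigger has no such direction, since moving it may help the controller at some states and harm it at others.

Without inputs or an adversary, typical piecewise contractions are asymptotically periodic under various hypotheses [12, 13, 14, 15]. These are the closest results known to us. In that setting the attractor typically avoids the discontinuities. With inputs, the attractor can have interior, and then no small perturbation moves a trigger off it.

This paper shows that exact synthesis is nevertheless generically a finite problem for contracting systems with finitely many inputs. First, we describe state-triggered impulsive systems as guarded transition systems and introduce *regular* guards. Second, we prove that regular guards yield exact finite symbolic models, and that they are open and dense in the $C^1$ topology when every location has its own guard function (Theorem 8). The dynamics are not perturbed and need not be smooth or injective. Third, we show that the theorem fails if guards may only be translated, or if they are shared between locations (Theorem 17). Finally, we return to the storage-delivery model of [4].

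Some ideas come from elsewhere. Turning pseudo-orbits into orbits by $C^1$-small perturbations is the theme of the closing and connecting lemmas [16, 17], and Lemma 12 does this for strategies. The function $\varphi$ in Lemma 10 is a sub-action in the sense of ergodic optimization, where entropy also enters proofs of genericity [18]. The encoding of counters in Theorem 17 is Minsky's [19].

## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the infinity norm on $\mathbb R^n$ and $\|\cdot\|_\infty$ for the uniform norm of a function. The $C^1$ norm also bounds the first partial derivatives. The distance to the empty set is $+\infty$, and $\log 0=-\infty$.

In a *parity game*, a controller and an environment move along a directed graph without dead ends. Each vertex belongs to one player and carries one of finitely many integer priorities. The controller wins if the least priority occurring infinitely often is even. The *winning set* consists of the vertices from which it has a winning strategy. We use the following classical theorem [20, 21].

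**Positional determinacy.** *In a parity game on a graph of any cardinality, the controller has a single strategy, depending only on the current vertex, that wins from every vertex of its winning set.*

### 2.2. State-Triggered Impulsive Systems

**Definition 1.** An impulsive system $\Sigma=(\mathbb R^n,U,f,g)$ has a finite input set $U$, flow dynamics $\dot x=f(x,u)$, jump dynamics $x^+=g(x,u)$, a sampling time $\tau>0$, and integers $1\le p_1\le p_2$. We assume that the time-$\tau$ flow map $\Phi_u$ is defined on $\mathbb R^n$ for each constant input $u$.

At a state $(x,l)$ with counter $l\in\{0,\dots,p_2\}$, the controller selects $u\in U$. The system then flows to $(\Phi_u(x),l+1)$ or jumps to $(g(x,u),0)$. It flows if $l<p_1$ and jumps if $l=p_2$. For $p_1\le l<p_2$, two trigger functions decide:

- if $h_l^{\rm must}(x)>0$, it jumps;
- otherwise, if $h_l^{\rm may}(x)>0$, the environment chooses after seeing $u$;
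- otherwise, it flows.

The choice $h^{\rm must}_l\equiv-1$, $h^{\rm may}_l\equiv1$ gives the model of [4].

The objective is given by functions $h_{l,1},\dots,h_{l,s}$ and priorities $\chi_1,\dots,\chi_{s+1}$. The state $(x,l)$ has priority $\chi_i$ for the first $i$ with $h_{l,i}(x)>0$, and $\chi_{s+1}$ if there is none.

**Assumption 2.** There are a function $V$ and constants $c_1,c_2,p,\kappa_d>0$, $\kappa_c\in\mathbb R$ such that, for all $x,x',u$,
$$c_1\|x-x'\|^p\le V(x,x')\le c_2\|x-x'\|^p,$$
$$V(\Phi_u(x),\Phi_u(x'))\le e^{-\kappa_c\tau}V(x,x'),\qquad V(g(x,u),g(x',u))\le\kappa_dV(x,x'),$$
and
$$\ln\kappa_d-\kappa_c\tau l<0\quad\text{for }l\in\{p_1,p_2\}.\tag{1}$$

These are the stability conditions of [4], taken for equal inputs and with power-law bounds on $V$. Either the flow or the jump may be expanding.

## 3. Transition Systems and Regular Guards

**Definition 3.** A guarded transition system $T$ consists of:

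- a finite set of locations $Q$, divided into controller locations, environment locations and a set $Q_g$ of guard locations;
- a finite set $E$ of directed edges, with at least one leaving each location and exactly two, marked $+1$ and $-1$, leaving each guard location;
- a map $F_e:\mathbb R^n\to\mathbb R^n$ for each edge, and a priority for each location.

A *word* $w$ is a finite sequence of consecutive edges, and $F_w$ is the corresponding composition. We call $T$ *contracting* if there are $C\ge1$ and $\lambda\in(0,1)$ such that
$$\|F_w(x)-F_w(x')\|\le C\lambda^{|w|}\|x-x'\|\quad\text{for all }w,x,x'.$$

A *position* is a pair $z=(q,x)$. For an edge $e$ from $q$ to $q'$, put $ze=(q',F_e(x))$, and extend this notation to words. At a guard location, $zy$ denotes the successor along the edge marked $y$. A *path* of length $N$ is a sequence $z_0,\dots,z_N$ with $z_i=z_{i-1}e_i$. Paths may use either edge at a guard location.

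To describe $\Sigma$ in this way, we use the following locations for each $l$:

1. A chain of guard locations tests $h_{l,1},\dots,h_{l,s}$. Each outcome passes through a location carrying its priority, after which the branches merge.
2. If $p_1\le l<p_2$, two guard locations test the triggers.
3. The controller selects $u$, and the environment selects a permitted flow or jump.

The last edges carry $\Phi_u$ or $g(\cdot,u)$, and the others carry the identity. Auxiliary locations receive the largest priority. Safety and reachability are expressed by redirecting an outcome to a *sink*, a location with a single loop carrying the zero map. We call the result $T_\tau(\Sigma)$. Each trigger or region function is read at exactly one of its locations.

**Lemma 4.** *Under Assumption 2, $T_\tau(\Sigma)$ is contracting.*

*Proof.* A word containing a sink loop gives a constant map. Cut any other word after each jump. The pieces have bounded length. Each piece except the first and last has one jump and between $p_1$ and $p_2$ flows. Since (1) is affine in $l$, such a piece multiplies $V$ by at most a fixed $\vartheta<1$. Thus $V(F_w(x),F_w(x'))\le C'\vartheta^{c|w|}V(x,x')$ for some $C',c>0$. The bounds on $V$ give the claim. ∎

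From now on, $T$ is any contracting guarded transition system. For positions at the same location $q$, define
$$d(z,z')=\sup_{w\text{ starting at }q}\lambda^{-|w|}\|F_w(x)-F_w(x')\|,$$
and put $d=\infty$ for different locations. At a common location,
$$\|x-x'\|\le d(z,z')\le C\|x-x'\|,\qquad d(ze,z'e)\le\lambda\,d(z,z').\tag{2}$$
For every sufficiently large $R$, the compact set
$$Z=\{(q,x):d((q,x),(q,0))\le R\}$$
is therefore invariant under all edges. Every bounded set of positions lies in such a domain. We fix $R$ and work in $Z$, and we write $Z_g$ for its guard positions.

Let $B\supseteq[-R,R]^n$ be a compact box. A *guard* is an element $h=(h_q)_{q\in Q_g}$ of $\mathcal H=C^1(B)^{Q_g}$, and we write $h(q,x)=h_q(x)$. In the parity game $G(h)$, each player selects the edges at its own locations. At $z\in Z_g$, the edge $+1$ is taken if $h(z)>0$, and the edge $-1$ otherwise. Let $W(h)$ be the winning set.

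For $\delta>0$, call a sign $y$ *$\delta$-possible* at $z$ if $yh(z)\ge-\delta$. Let $W^-_\delta(h)$ be the controller's winning set when the environment chooses among the $\delta$-possible signs. Let $W_\delta^+(h)$ be its winning set when the controller itself chooses. The *undecided set* is
$$D_\delta(h)=W_\delta^+(h)\setminus W^-_\delta(h).$$
These definitions apply to any real function on $Z_g$. Comparing the available signs shows that, whenever $\|h'-h\|_\infty+\delta'\le\delta$,
$$W^-_\delta(h)\subseteq W^-_{\delta'}(h')\subseteq W(h')\subseteq W^+_{\delta'}(h')\subseteq W^+_\delta(h).\tag{3}$$

**Definition 5.** A guard $h$ is *regular* if, for some $\delta>0$ and $N\ge1$, no path of length $N$ lies entirely in $D_\delta(h)$.

The property then holds for all smaller $\delta$ and larger $N$. The next lemma shows that it lets $N$ exact steps correct an approximate solution.

**Lemma 6.** *Suppose that $D_\delta(h)$ contains no path of length $N$, and let $\|h'-h\|_\infty<\delta$. In the tree of $N$-step plays of $G(h')$ from $z$, mark every leaf as winning or losing. Assume that leaves in $W^-_\delta(h)$ are marked winning and leaves outside $W_\delta^+(h)$ are marked losing. Then backward induction marks the root as winning if and only if $z\in W(h')$.*

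*Proof.* The assumption on the leaves propagates to all nodes. Indeed, in $G(h')$ the controller can keep the play in $W^-_\delta(h)$, and the environment can keep it outside $W^+_\delta(h)$. By (3), a node whose mark disagrees with membership in $W(h')$ therefore lies in $D_\delta(h)$.

Membership in $W(h')$ itself obeys backward induction. Hence every wrongly marked internal node has a wrongly marked child. A wrong mark at the root would give a path of length $N$ in $D_\delta(h)$. ∎

## 4. Construction of Exact Symbolic Models

Throughout this section, $L\ge1$ is a Lipschitz constant of $h$ with respect to $d$. Our model is a quantized game, as in [4], preceded by finitely many exact steps.

**Definition 7.** Given $\delta>0$ and $N\ge1$, put $\eta=(1-\lambda)\delta/(2L)$. Choose a finite set $\hat Z\subseteq Z$ and a map $\pi:Z\to\hat Z$ with $d(z,\pi(z))\le\eta$. In the *grid game*, an edge $e$ leads from $\hat z$ to $\pi(\hat ze)$, and any $\delta/2$-possible sign may be used at a guard position.

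The symbolic state $[z]$ is the tree of edge sequences of the $N$-step plays of $G(h)$ from $z$, with each leaf $w$ labelled by $\pi(zw)$. There are finitely many such trees. Attaching their leaves to the grid game gives a finite parity game. We denote it by $\hat T^-_{\delta,N}$ if the environment chooses the signs in the grid game, and by $\hat T^+_{\delta,N}$ if the controller does.

**Theorem 8.** *Let $T$ be a contracting guarded transition system, for instance $T_\tau(\Sigma)$ under Assumption 2. The regular guards form a subset of $\mathcal H$ that is open in the uniform norm and dense in the $C^1$ norm. If $h$ is regular, then for every sufficiently small $\delta$ and all sufficiently large $N$:*

*(i) For every $z\in Z$,*
$$[z]\text{ is winning in }\hat T^-_{\delta,N}\iff z\in W(h)\iff[z]\text{ is winning in }\hat T^+_{\delta,N}.$$

*(ii) At each location, membership of $z\in Z$ in $W(h)$ is a Boolean function of the conditions $h(zw)>0$, where $|w|<N$ and $w$ ends at a guard location. The same Boolean function, applied to $h'$, describes $W(h')$ whenever $\|h'-h\|_\infty<\delta$.*

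The main point is density. We will construct exponentially many perturbations of $h$ whose undecided sets are separated from each other. One of these sets must then carry substantially fewer words than the undecided set of $h$.

### 4.1. Preparing the Guard

Fix $h\in\mathcal H$ and let $M=\operatorname{card}(E)$. For an integer $m$, put
$$k=5n+1,\qquad r=(2M)^{-(m+1)},\qquad\varepsilon=r^5,\qquad K=\lambda^{-m/(3k)}.\tag{4}$$
Lemmas 9–12 hold for all sufficiently large $m$. Constants in $O(\cdot)$ do not depend on $m$.

**Lemma 9.** *There is $\bar h\in\mathcal H$ with $\|\bar h-h\|_{C^1}=O(r)$ such that every path of length $m$ visits $\{z\in Z_g:|\bar h(z)|\le\varepsilon\}$ at most $k$ times.*

*Proof.* There are at most $mM^m\le1/r$ nonempty closed words of length at most $m$. By (2), each one based at a guard location has a unique fixed position in $Z_g$. Let $P$ be the set of these positions, and put $A=1+3LC/(1-\lambda)$. The numbers $c$ for which $|h(z_*)+c|\le Ar^3$ at some $z_*\in P$ form a set of measure at most $2Ar^2<r$. Fix $c\in[0,r]$ outside this set.

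Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]^n$ and zero outside $(-1,1)^n$. With independent random variables $\omega_{q,i}$, uniform on $[0,1]$, put
$$\bar h_q(x)=h_q(x)+c+r^4\sum_{i\in\mathbb Z^n}\omega_{q,i}\,\zeta(x/r^3-i).$$
At each $x$, at most $2^n$ of the bump functions are nonzero, and one of them equals $1$. Thus $\|\bar h-h\|_{C^1}=O(r)$ for every outcome, $\bar h$ is $(L+1)$-Lipschitz, and
$$\mathbb P\big(|\bar h(z)|\le(L+2)\varepsilon\big)=O(r)\tag{5}$$
uniformly in $z$. Call two guard positions *separated* if their locations differ or their states are at least $2r^3$ apart. The values of $\bar h$ at pairwise separated positions involve disjoint sets of variables, so they are independent.

Suppose that a path of length $m$ makes $k+1$ visits. Assume that two of them, $z$ and $zw$, have the same location and states at most $3r^3$ apart. The fixed position $z_*$ of $w$ then satisfies
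$$d(z,z_*)\le\frac{d(z,zw)}{1-\lambda}\le\frac{3Cr^3}{1-\lambda}.$$
This gives $|h(z_*)+c|\le L\,d(z,z_*)+2^nr^4+\varepsilon\le Ar^3$, contrary to the choice of $c$.

Now move the initial position to a fixed $\varepsilon$-net of $Z$ with $O(\varepsilon^{-n})$ points, keeping the word. Every position moves by at most $\varepsilon$. The $k+1$ positions obtained are pairwise separated and satisfy $|\bar h|\le(L+2)\varepsilon$.

The number of choices of a net point, a word and a set of times is $O(r^{-5n})M^m2^{m+1}=O(r^{-5n-1})$. By (5), each choice giving separated positions has probability $O(r^{k+1})=O(r^{5n+2})$. The probability that some path makes $k+1$ visits is therefore $O(r)<1$. ∎

Fix this $\bar h$. Since visits are rare, we can choose a local unit of length in which every step taken near a guard contracts strongly.

**Lemma 10.** *Put $\rho_*=\varepsilon^2K^{-3k-1}$. There is a $\frac1{3K}$-Lipschitz function $\rho:Z\to[\rho_*,\varepsilon^2]$ such that, with $\Gamma=\{z\in Z_g:|\bar h(z)|\le2\rho(z)\}$, every edge $e$ leaving $z$ satisfies*
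$$\rho(ze)\ge\lambda\rho(z),\qquad\text{and}\qquad\rho(ze)\ge K^3\lambda\rho(z)\ \text{ if }z\in\Gamma.\tag{6}$$

*Proof.* Let $\psi=\min\{1,\max\{0,2-2|\bar h|/\varepsilon\}\}$ on $Z_g$, and $\psi=0$ elsewhere. Define
$$\varphi(z)=\sup\sum_{i=0}^{j-1}\Big(\psi(z_i)-\frac km\Big),$$
where the supremum is over all paths $z_0=z,\dots,z_j$ with $j\ge0$. By Lemma 9, any $m$ consecutive terms have a nonpositive sum, and fewer than $m$ consecutive terms have sum at most $k$. Hence $0\le\varphi\le k$.

For each fixed word, the sum is $O(1/\varepsilon)$-Lipschitz in $z$, uniformly in the word, by (2). The set of words depends only on the location, so $\varphi$ is also $O(1/\varepsilon)$-Lipschitz. Prepending an edge gives
$$\varphi(z)\ge\psi(z)-k/m+\varphi(ze).$$

Put $\rho=\varepsilon^2K^{-1-3\varphi}$. Its Lipschitz constant is $O(\varepsilon\log K)/K\le\frac1{3K}$. Since $K^{-3k/m}=\lambda$, we have $\rho(ze)\ge K^{3\psi(z)}\lambda\rho(z)$. Finally, $\psi=1$ on $\Gamma$, because $2\rho\le\varepsilon/2$. ∎

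### 4.2. Turning a Strategy into a Guard

For $t\in[0,1]$, say that a sign $y$ is *imposed at level $t$* at $z\in Z_g$ if $y\bar h(z)>t\rho(z)$. We introduce two games that differ from $G(\bar h)$ only at guard positions.

In the *assisted game* at level $t$, an imposed sign must be taken. If neither sign is imposed, the controller chooses. Its winning set $A_t$ increases with $t$.

In the *blurred game* at level $t$, the environment chooses one of the following moves at $z\in Z_g$.

- **Imposed move.** If $y$ is imposed at level $t$, it may move to $zy$.
- **Free move.** If $z\in\Gamma$, it may announce any $\tilde z\in Z$ with $d(z,\tilde z)\le K\rho(z)$. At a new vertex $\langle\tilde z\rangle$, the controller chooses a sign $y$. At a new vertex $\langle\tilde z,y\rangle$, the environment chooses any $z'\in\Gamma$ with $d(z',\tilde z)\le K\rho(z')$. The play continues from $z'y$.

We include only those $\tilde z$ that can be announced, and new vertices inherit the priority of their location. If no sign is imposed at $z$, then $z\in\Gamma$, so there are no dead ends. Let $\tilde A_t$ be the set of winning positions in $Z$.

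The vertex $\langle\tilde z\rangle$ does not record $z$. A positional choice made there must therefore serve a whole neighbourhood.

**Lemma 11.** *We have $\tilde A_t\subseteq A_t$. Moreover, if $t+1/K\le1$, $z^*\in A_t$ and*
$$d(z,z^*)\le5K^{-2}\rho(z),\tag{7}$$
*then $z\in\tilde A_{t+1/K}$.*

*Proof.* The environment can reproduce the assisted game by making imposed moves whenever possible and choosing $\tilde z=z'=z$ otherwise. This proves the inclusion.

For the second claim, the controller maintains an auxiliary play from $z^*$ that follows a winning strategy in the assisted game at level $t$. We show that the two plays can take the same edges while preserving (7).

At controller and environment locations, the chosen edge is copied. Inequality (7) is preserved by (2) and the first part of (6).

Suppose that the environment makes an imposed move with sign $y$. The function $y\bar h-t\rho$ is $(L+2)$-Lipschitz, so
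$$y\bar h(z^*)-t\rho(z^*)>\big(K^{-1}-5(L+2)K^{-2}\big)\rho(z)>0.$$
Thus $y$ is also imposed in the auxiliary play, and (7) is preserved as before.

Suppose that the environment makes a free move. The controller answers with the sign $y$ taken by the auxiliary play at $z^*$. For any subsequent choice $z'$,
$$d(z,z')\le K(\rho(z)+\rho(z')).$$
The Lipschitz bound on $\rho$ gives $\rho(z)\le2\rho(z')$. Consequently,
$$d(z',z^*)\le(3K+10K^{-2})\rho(z')\le5K\rho(z').$$
Since $z'\in\Gamma$, the second part of (6) yields
$$d(z'y,z^*y)\le5K\lambda\rho(z')\le5K^{-2}\rho(z'y).$$

The two plays see the same priorities infinitely often, so the controller wins both. ∎

**Lemma 12.** *For every $t\in[0,1-3/K]$, there are $h'\in\mathcal H$ and $\delta'>0$ such that*
$$\|h'-h\|_{C^1}=O(r+1/K),\qquad D_{\delta'}(h')\subseteq A_{t+3/K}\setminus A_t.$$
*The first bound is uniform in $t$.*

*Proof.* By positional determinacy, choose a positional strategy $\sigma$ that wins the blurred game at level $t+1/K$ from its entire winning set. Let $P_y$ be the set of $\tilde z$ for which $\sigma$ chooses $y$ at $\langle\tilde z\rangle$. Then $\Gamma\subseteq P_{+1}\cup P_{-1}$. On $Z_g$, define $a=(t+2/K)\rho$ and
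$$\Delta(z)=\min\Big\{a(z),\frac{d(z,P_{-1})}K\Big\}-\min\Big\{a(z),\frac{d(z,P_{+1})}K\Big\}.$$
This function is $2/K$-Lipschitz, and $|\Delta|\le a\le\rho$. If $z\in\Gamma$ and $d(z,P_y)\ge K\rho(z)$, then $z\in P_{-y}$, and hence
$$y\Delta(z)=-a(z).\tag{8}$$

Put $h^\circ=\bar h+\Delta$ and $\delta=\rho_*/(2K)$. If $y$ is $\delta$-possible for $h^\circ$ at $z$, then
$$y\bar h(z)\ge-\delta-a(z)\ge-(t+3/K)\rho(z).\tag{9}$$
So $y$ is available in the assisted game at level $t+3/K$. This proves $W_\delta^+(h^\circ)\subseteq A_{t+3/K}$.

We next show that the same move from $z$ to $zy$ can occur in the blurred game when the controller follows $\sigma$. This is clear if $y$ is imposed at level $t+1/K$. Otherwise $y\bar h(z)\le(t+1/K)\rho(z)$, and together with (9) this gives $z\in\Gamma$. Moreover,
$$y\Delta(z)\ge-\delta-(t+1/K)\rho(z)>-a(z).$$
By (8), there is $\tilde z\in P_y$ with $d(z,\tilde z)<K\rho(z)$. The environment can announce $\tilde z$, receive the answer $y$, and choose $z'=z$.

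Suppose now that the controller uses $\sigma$ at its own locations and the environment selects arbitrary $\delta$-possible signs for $h^\circ$. Every resulting play expands to a play of the blurred game consistent with $\sigma$. With Lemma 11, this gives
$$A_t\subseteq\tilde A_{t+1/K}\subseteq W^-_\delta(h^\circ).$$

It remains to smooth $\Delta$. At each location it is $2C/K$-Lipschitz in the norm. Extend it to $\mathbb R^n$ with the same Lipschitz constant, truncate at $\pm\varepsilon^2$, and mollify. The result has $C^1$ norm $O(\varepsilon^2+1/K)$ and can be taken within $\delta/2$ of $\Delta$ on $Z_g$. Add it to $\bar h$ to obtain $h'$. By (3), $D_{\delta/2}(h')\subseteq D_\delta(h^\circ)$. ∎

### 4.3. Proof of the Main Theorem

For $D\subseteq Z$, let $\nu_N(D)$ be the number of words of length $N$ that label a path lying in $D$. These numbers are submultiplicative, so
$$\operatorname{ent}(D):=\lim_{N\to\infty}\frac{\log\nu_N(D)}N=\inf_N\frac{\log\nu_N(D)}N\ \in\ \{-\infty\}\cup[0,\log M].$$
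Put $\operatorname{ent}(h)=\inf_{\delta>0}\operatorname{ent}(D_\delta(h))$. A guard is regular exactly when $\operatorname{ent}(h)=-\infty$.

**Lemma 13.** *There is $\gamma>0$, depending only on $n$, $M$ and $\lambda$, such that every $C^1$ neighbourhood of a nonregular guard $h$ contains a guard $h'$ with $\operatorname{ent}(h')\le\operatorname{ent}(h)-\gamma$.*

*Proof.* Let $J=\lfloor K/4\rfloor$, and let $N$ be the least integer with $2R\lambda^N\le5K^{-2}\rho_*$. By (4), both $N/m$ and $(\log J)/m$ converge to positive constants depending only on $n$, $M$ and $\lambda$. Define $\gamma$ by
$$3\gamma=\lim_{m\to\infty}\frac{\log J}N.$$
Independently of $m$, choose $\delta_0>0$ such that $D=D_{\delta_0}(h)$ satisfies $\operatorname{ent}(D)\le\operatorname{ent}(h)+\gamma$.

For large $m$, every sign available in an assisted game is $\delta_0$-possible for $h$. Therefore $W^-_{\delta_0}(h)\subseteq A_t\subseteq W^+_{\delta_0}(h)$ for all $t\in[0,1]$. In particular, the layers
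$$\Lambda_j=A_{(4j+3)/K}\setminus A_{4j/K},\qquad0\le j<J,$$
all lie in $D$.

No word of length $N$ labels paths in two different layers. To see this, suppose that such paths end at $z^*\in\Lambda_i$ and $z\in\Lambda_j$, with $i<j$. Then $d(z,z^*)\le2R\lambda^N\le5K^{-2}\rho(z)$. Lemma 11 gives $z\in A_{(4i+4)/K}\subseteq A_{4j/K}$, a contradiction.

Some layer thus satisfies $\nu_N(\Lambda_j)\le\nu_N(D)/J$. Apply Lemma 12 with $t=4j/K$. The resulting guard satisfies
$$\operatorname{ent}(h')\le\operatorname{ent}(\Lambda_j)\le\frac{\log\nu_N(D)}N-\frac{\log J}N.$$
As $m\to\infty$, the right side tends to $\operatorname{ent}(D)-3\gamma\le\operatorname{ent}(h)-2\gamma$, while $\|h'-h\|_{C^1}\to0$. ∎

*Proof of Theorem 8.* Openness follows from (3). A nonregular guard has entropy in $[0,\log M]$. Hence at most $1+(\log M)/\gamma$ applications of Lemma 13 produce a regular guard. Each perturbation can be arbitrarily small, which proves density.

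Let $h$ be regular, and take $\delta,N$ as in Definition 5.

(i) Follow a common word from $z$ in $T$ and from $\pi(z)$ in the grid game. By (2), the positions stay within $\eta/(1-\lambda)$, so their guard values differ by at most $\delta/2$. The true sign is therefore $\delta/2$-possible on the grid, and every sign allowed on the grid is $\delta$-possible in $T$. Let $\hat W^-$ and $\hat W^+$ be the winning sets of the two grid games. Copying strategies gives
$$W^-_\delta(h)\subseteq\pi^{-1}(\hat W^-)\subseteq W(h)\subseteq\pi^{-1}(\hat W^+)\subseteq W^+_\delta(h).\tag{10}$$
Apply Lemma 6 with the leaves marked according to $\hat W^-$, and then according to $\hat W^+$.

(ii) Take $N$ large enough that $LR\lambda^N\le\delta$. For $z$ at location $q$, mark the leaf $w$ as winning if and only if $(q,0)w\in W(h)$. Along any common continuation from $zw$ and $(q,0)w$, guard values differ by at most $\delta$. Hence
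$$zw\in W^-_\delta(h)\ \Longrightarrow\ (q,0)w\in W(h)\ \Longrightarrow\ zw\in W^+_\delta(h),$$
and Lemma 6 applies. The marks depend only on $w$. Thus backward induction depends on the state and on $h'$ only through the stated conditions. ∎

**Remark 14.** By (10), the two models give inner and outer bounds on $W(h)$ for every guard, so their agreement certifies exactness. A positional strategy in $\hat T^-_{\delta,N}$ gives a finite-state controller that measures $[z]$ once and afterwards observes only the edges taken. Under the conditions of Theorem 8, it wins from all of $W(h)$. Since regularity is open, the approximating regular guards can be taken polynomial with rational coefficients. ⋄

**Remark 15.** The product of $T$ with a deterministic parity automaton reading its edges is again contracting. Theorem 8 therefore covers every $\omega$-regular objective, provided that the perturbed guards may depend on the automaton state. ⋄

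### 4.4. Which Perturbations Are Needed

In dimension one, moving thresholds is enough.

**Corollary 16.** *If $T$ is contracting and $n=1$, the guard $h_q(x)=x-\theta_q$ is regular for an open and dense set of $\theta\in\mathbb R^{Q_g}$.*

*Proof.* Openness follows from (3). Given $\theta$, choose $B$ with every $\theta_q$ in its interior, and take a regular $h'$ that is $C^1$-close to $h$. Each $h'_q$ has a single zero $\theta'_q$ near $\theta_q$, and its derivative lies in $[\frac12,2]$. Every sign that is $\delta/2$-possible for $x-\theta'_q$ is $\delta$-possible for $h'_q$. The guard with thresholds $\theta'$ is therefore regular. ∎

In the plane, one must be able both to bend the guards and to vary them separately.

**Theorem 17.** *There are contracting guarded transition systems $T_1,T_2$ on $\mathbb R^2$, with rational affine edge maps and reachability objectives, for which the following holds when $R$ is large. In both cases below, $h$ is not regular and membership of rational positions in $W(h)$ is undecidable.*

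*(i) $T_1$ has three guard locations, and $h=(x_1-\theta_1,\,x_2-\theta_2,\,x_2-\theta_3)$ for any $\theta\in(0,1)\times(-1,1)^2$.*

*(ii) $T_2$ has two guard locations, and $h=(h_0,h_0)$ for any $h_0$ in a $C^1$ neighbourhood of $x_1-\frac12$.*

*Proof.* In case (ii), let $\theta_1\in(0,1)$ be the zero of the increasing function $h_0(\cdot,0)$. Both systems have a target sink and a losing sink.

*An exact sign test.* A controller location is entered with state $(\xi,\omega)=(\xi_0,0)$. It has three loops,
$$(\xi,\omega)\mapsto\big(\xi/2,\ (\omega+i)/3\big),\qquad i\in\{0,1,2\},$$
and an exit. After the exit, the environment checks one of the inequalities $\omega+\xi>\theta_1$ and $\omega\le\theta_1$, as follows.

- In $T_2$, it sends $(\omega+\xi,0)$ to the first guard location or $(\omega,0)$ to the second. The edge $+1$ of the first and the edge $-1$ of the second lead to the target.
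- In $T_1$, it sends $(\omega+\xi,1)$ or $(\omega,-1)$ to the first guard location. Its edges $+1$ and $-1$ lead, without changing the state, to the second and third respectively. The edge $+1$ of the second and the edge $-1$ of the third lead to the target.

The remaining guard edges lead to the losing sink. After $j$ loops, $\omega$ can be any multiple of $3^{-j}$ in $[0,1)$. The controller wins exactly when it can arrange
$$\omega\le\theta_1<\omega+2^{-j}\xi_0.$$
For every $\theta_1\in(0,1)$, this is possible if and only if $\xi_0>0$.

*Counters.* Fix a two-counter machine whose halting problem on the inputs $(a,0)$ is undecidable [19]. Represent the counter values $(a,b)$ by $v=x_1/x_2=2^a3^b$, with $x_2>0$. A rational update $v\mapsto\alpha v+\beta$, including the identity, is implemented by
$$(x_1,x_2)\mapsto c\,(\alpha x_1+\beta x_2,\ x_2),$$
where the rational $c>0$ makes the map $\frac12$-Lipschitz. An inequality $\alpha v+\beta>0$ is checked by entering the sign test with $\xi_0=\alpha x_1+\beta x_2$.

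Increments and decrements multiply or divide $v$ by $p\in\{2,3\}$. At a zero test, the controller claims that $p$ does or does not divide $v$. The environment either accepts the claim and continues the simulation, or challenges it. After a challenge, the controller subtracts $p$ as often as it likes. The environment then checks either of the two inequalities in
$$-\tfrac12<v<\tfrac12\qquad\text{or}\qquad\tfrac12<v<p-\tfrac12,$$
according to the claim. The controller wins a challenge exactly when its claim is true. The halting instruction leads to the target. Thus the controller wins from $(1,2^{-a})$ if and only if the machine halts on $(a,0)$.

Every edge on a cycle is $\frac12$-Lipschitz, and a word uses every other edge at most once. Both systems are therefore contracting.

*Nonregularity.* At the location where a claim of divisibility by $2$ is defended, the winning states in $Z$ are those in
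$$\bigcup_{j\ge0}\{x:|x_1-2jx_2|<x_2/2\}.$$
This set has infinitely many boundary rays at the origin. At this location, the conditions in Theorem 8(ii) are equivalent to affine inequalities, since in $T_2$ all guards are read on the line $x_2=0$. No finite Boolean combination of them describes this set. ∎

## 5. Case Study: A Storage-Delivery Process with a Level Trigger

The storage-delivery model of [4] is
$$\dot x=ax+cu,\qquad x^+=bx+du,\qquad u\in\{-1,0,1\}.$$
For $b\neq0$, Assumption 2 holds with $V=|x-x'|$ whenever $\ln|b|+a\tau l<0$ for $l\in\{p_1,p_2\}$. Let the triggers and the parity objective be given by stock levels, chosen separately for each counter value. By Corollary 16 and Theorem 8, an open and dense set of these levels admits an exact finite symbolic model. The winning set at each counter value is then a finite union of intervals.

One instance can be solved by hand. Take the third parameter set of [4]:
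$$a=\tau=0.2,\quad b=0.85,\quad c=d=15,\quad p_1=1,\quad p_2=2.$$
The stock must stay in $(75,100)$. Let the truck arrive at $l=1$ exactly when $x>\theta$, where $\theta\in(75,100)$. With $s=e^{-0.04}$, the winning sets for $l=2,1,0$ are
$$\begin{aligned}W_2&=(75,100),\\W_1&=(75,\,75+25s)\cup(\theta,100),\\W_0&=(75,\,75+25s^2)\cup\big(75+(\theta-75)s,\ 75+25s\big).\end{aligned}$$

At a jump, use $u=1$ for $x\le90$ and $u=0$ otherwise. The successor lies in $(76,92)\subseteq W_0$. At a flow, use $u=-1$, which divides $x-75$ by $s$. This keeps the state in the listed sets.

Every other safe state must flow and exceeds $98$. There $u\ge0$ leaves the safe range, while $u=-1$ leads outside the next listed set, so the state is losing. For $\theta\ge75+25s$, the trigger disconnects the winning set.

## 6. Conclusion

We proved that contracting systems with finitely many inputs have exact finite symbolic models for parity objectives, on compact invariant domains, for a $C^1$-open and dense set of location-dependent guards. This includes state-triggered impulsive systems satisfying Assumption 2. Planar examples show that translations and shared guards do not suffice in general. The proof gives no bound on the size of the model. It also leaves open density in the $C^2$ topology, and the case of shared guards when the dynamics may be perturbed as well.

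## References

[1] P. Tabuada, *Verification and Control of Hybrid Systems*. Springer, 2009.

[2] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

[3] A. Girard, G. Pola, and P. Tabuada, "Approximately bisimilar symbolic models for incrementally stable switched systems," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[4] A. Swikir, A. Girard, and M. Zamani, "Symbolic models for a class of impulsive systems," arXiv:2005.08409.

[5] S. Belamfedel Alaoui, A. Saoud, P. Jagtap, and A. Swikir, "Symbolic models for interconnected impulsive systems," arXiv:2312.17006.

[6] T. A. Henzinger, B. Horowitz, and R. Majumdar, "Rectangular hybrid games," in *CONCUR*, 1999.

[7] R. Vidal, S. Schaffert, J. Lygeros, and S. Sastry, "Controlled invariance of discrete time systems," in *HSCC*, 2000.

[8] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

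[9] M. Fränzle, "Analysis of hybrid systems: An ounce of realism can save an infinity of states," in *CSL*, 1999.

[10] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387.

[11] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," arXiv:1601.00416.

[12] A. Nogueira, B. Pires, and R. A. Rosales, "Asymptotically periodic piecewise contractions of the interval," arXiv:1310.5784.

[13] E. Catsigeras and R. Budelli, "Topological dynamics of generic piecewise continuous contractive maps in n dimensions," arXiv:1003.2674.

[14] S. Jain and C. Liverani, "Piecewise contractions," arXiv:2404.02371.

[15] J. P. Gaivão and B. Pires, "Multi-dimensional piecewise contractions are asymptotically periodic," arXiv:2405.08444.

[16] C. Pugh, "The closing lemma," *Amer. J. Math.*, vol. 89, 1967.

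[17] C. Bonatti and S. Crovisier, "Récurrence et généricité," *Invent. Math.*, vol. 158, 2004.

[18] G. Contreras, "Ground states are generically a periodic orbit," *Invent. Math.*, vol. 205, 2016.

[19] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[20] E. A. Emerson and C. S. Jutla, "Tree automata, mu-calculus and determinacy," in *FOCS*, 1991.

[21] E. Grädel and I. Walukiewicz, "Positional determinacy of games with infinitely many priorities," *Log. Methods Comput. Sci.*, vol. 2, 2006.
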